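# The Least-Index Criss-Cross Method Can Take $2^{\Omega(d)}$ Pivots under Inverse-Polynomial Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $n\ge 2d$ we construct a linear program with $n$ suitably ordered inequalities in $\mathbb R^d$ on which the least-index criss-cross method needs $2^{\Omega(d)}$ pivots, with high probability, after all the normalized data receive Gaussian noise. The standard deviation may be as large as a constant times $1/\sqrt{d\log n}$, and the method may start at any basis that omits the last inequality. A second construction forces $\lfloor n/d\rfloor^d$ pivots from a given start under every perturbation of the entries by at most a constant times $n^{-3}$.

## 1 Introduction

How many pivots does the *least-index criss-cross method* need when the data of a linear program are subject to noise? Consider a program

$$\max\ c^Tx\quad\text{subject to}\quad a_i^Tx\le b_i\ \ (1\le i\le n),\qquad x\in\mathbb R^d. \tag{1}$$

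Call it *normalized* if $c$ and all the rows $(a_i,b_i)$ have Euclidean norm at most 1. Its *$\sigma$-perturbation* is obtained by adding an independent $N(0,\sigma^2)$ variable to every entry of the data, zeros included. Our lower bounds also hold if the objective, or any prescribed set of inequalities, is left unperturbed.

Let $C(d,n,\sigma)$ be the supremum of the expected number of pivots on the $\sigma$-perturbation, taken over all normalized programs, orderings of the inequalities and starting bases. This is the *smoothed complexity* of the method in the sense of Spielman and Teng [13]. No basis is visited twice, so

$$C(d,n,\sigma)\le\binom nd\le\Big(\frac{en}{d}\Big)^d. \tag{2}$$

The case $\sigma=0$ has a long history. Exponential lower bounds follow from the 1978 examples of Avis and Chvátal [2] and the 1990 examples of Roos [12], which descend from the Klee–Minty cube [11]. In 2004, Fukuda and Kaluzny [7] extended the deformed products of Amenta and Ziegler [1] to arrangements and proved that

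$$C(d,n,0)=\Theta(n^d)\quad\text{for fixed } d. \tag{3}$$

Bounds of this kind can be misleading. The shadow vertex simplex method is also exponential in the worst case, yet in 2001 Spielman and Teng showed that its smoothed complexity is polynomial in $d$, $n$ and $1/\sigma$. Bach and Huiberts [3] have since given a simplex method whose expected number of pivots, for small $\sigma$, is

$$O\big(\sigma^{-1/2}d^{11/4}\log^{7/4}n\big). \tag{4}$$

In the other direction, the classical examples survive exponentially small noise [13, Section 1.5], and the lower bounds of [3, 10] are polynomial in $1/\sigma$. Christ and Yannakakis [4] proved superpolynomial smoothed lower bounds for policy iteration, with consequences for Bland's and Dantzig's rules, in a model where zero entries are not perturbed. None of these results decides whether noise rescues the criss-cross method:

$$C(d,n,\sigma)\stackrel{?}{\le}\operatorname{poly}(d,n,1/\sigma). \tag{5}$$

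We show that it does not.

**Theorem 1 (Main Theorem)** *There is an absolute constant $\kappa>0$ with the following property. For all $d\ge7$ and $n\ge2d$ there is a normalized program with $n$ ordered inequalities in $\mathbb R^d$ such that, for each*

$$\sigma\le\frac{\kappa}{\sqrt{d\ln n}},$$

*the following holds with probability at least $1-n^{-5}$. The $\sigma$-perturbation has an optimal solution, and the least-index criss-cross method takes at least $2^{2d/7-4}$ pivots from every starting basis that omits the last inequality.*

*In particular, $C(d,n,\sigma)=2^{\Theta(d)}$ for such $\sigma$ when $2d\le n=O(d)$.*

The noise added to a row has length about $\sigma\sqrt d$. Up to a factor $O(\sqrt{\log n})$, the theorem therefore covers every noise level at which the noise is smaller than the data.

With less noise, the full exponent $d$ of (3) survives, even if an adversary chooses the perturbation.

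**Theorem 2** *Let $d,k\ge2$ and $n\ge dk$. There are a normalized program with $n$ ordered inequalities in $\mathbb R^d$ and a starting basis such that the method takes at least $k^d$ pivots whenever each entry of the data is changed by at most $1/(120d^2k^3)$. Consequently, for $d\ge2$ and $n\ge2d$,*

$$\tfrac12\lfloor n/d\rfloor^d\le C(d,n,\sigma)\le(en/d)^d\quad\text{if }\sigma\le\frac1{60n^4}. \tag{6}$$

Noise gives random signs to the zero entries of a dictionary, so it changes the pivot path, and we make no attempt to follow that path. Our tool is a set of *checkpoints*: bases that the method must reach whatever it does in between. Section 2 collects the linear algebra and the perturbation estimates, Section 3 introduces checkpoints, and Section 4 builds the programs.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\triangle$ denotes symmetric difference. Unmarked norms are Euclidean norms and the corresponding operator norms.

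### 2.1 Linear Programming

A *basis* of (1) is a set $H$ of $d$ indices whose vectors $a_i$ are linearly independent. Let $A_H$ be the matrix with these rows. The basis determines

- a vertex $x=A_H^{-1}b_H$ of the hyperplane arrangement,
- *slacks* $s_i=b_i-a_i^Tx$, which vanish on $H$, and
- *multipliers* $y_i$, which vanish off $H$ and satisfy $\sum_iy_ia_i=c$.

**Definition 1 (Values)** *The value of index $i$ at $H$ is $\operatorname{val}_i(H)=s_i+y_i$. It is the slack if $i\notin H$ and the multiplier if $i\in H$.*

A basis with no negative value is optimal. For $i\notin H$, write $a_i=\sum_{j\in H}T_{ij}a_j$. If $s^*$ and $y^*$ are the slacks and multipliers of any basis, substitution gives

$$s_p^*=\operatorname{val}_p(H)+\sum_{j\in H}T_{pj}s_j^*\quad(p\notin H),\qquad y_p^*=\operatorname{val}_p(H)-\sum_{i\notin H}T_{ip}y_i^*\quad(p\in H). \tag{7}$$

### 2.2 Programs in Skew-Symmetric Form

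The main construction treats primal and dual variables alike, so we use the standard complementarity form of a linear program. Partition $[n]$ into two classes $X$ and $Y$, with $|X|=d$. Let $S$ be a skew-symmetric $n\times n$ matrix with $S_{ij}=0$ whenever $i$ and $j$ are in the same class. Given $r\in\mathbb R^n$, define affine forms $F=r+S\xi$ in $\xi\in\mathbb R^n$, and consider

$$\max\ -\sum_{i\in X}r_i\xi_i\quad\text{subject to}\quad \xi_i\ge0\ \ (i\in X),\qquad F_i\ge0\ \ (i\in Y). \tag{8}$$

This program involves only the $d$ variables $\xi_X$, and it has one inequality for each index.

**Lemma 1** *Let $J\subseteq[n]$ be such that $S_{JJ}$ is nonsingular, or let $J=\emptyset$. Then $H=X\triangle J$ is a basis of (8). If $\xi$ vanishes off $J$ and $F$ vanishes on $J$, then $\operatorname{val}_i(H)=\xi_i+F_i$ for every $i$.*

*Proof.* The matrix $B=S_{Y\cap J,\,X\cap J}$ is square and nonsingular. After permuting rows and columns,

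$$A_H=-\begin{pmatrix}I&0\\ S_{Y\cap J,\,X\setminus J}&B\end{pmatrix}. \tag{9}$$

Hence $H$ is a basis. Its vertex is $\xi_X$, and its slacks are as claimed. For the multipliers, consider $\sum_{j\in X\setminus J}F_ja_j+\sum_{j\in Y\cap J}\xi_ja_j$. Its coordinate $i\in X$ is

$$-F_i-\sum_j\xi_jS_{ji}=-F_i+(S\xi)_i=-r_i,$$

which is the objective coefficient. ∎

### 2.3 Perturbations

Perturbed quantities carry a tilde. The first estimate is standard.

**Lemma 2** *Fix any vector norm and its induced matrix norm. Suppose $Mx=f$, $\|M^{-1}\|\le K$ and $\|E\|,\|e\|\le\eta\le1/(2K)$. Then $\|(M+E)^{-1}\|\le2K$, and the solution of $(M+E)\tilde x=f+e$ satisfies $\|\tilde x-x\|\le2K\eta(1+\|x\|)$.*

*Proof.* The Neumann series gives the first bound, and $\tilde x-x=(M+E)^{-1}(e-Ex)$. ∎

**Definition 2 (Intact Bases)** *A basis is intact after a perturbation if it is still a basis and each of its values has changed by less than 1.*

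**Lemma 3** *Let $K\ge1$ and $n\ge2$, and let $H$ be a basis of (1). Suppose that $\|A_H^{-1}\|$ and all $\|a_i\|$, $|b_i|$, $|c_j|$ are at most $K$. Let*

$$\tau\le\frac1{100K^4\sqrt{d\ln n}}.$$

*Add independent centered Gaussian noise to the data, with standard deviation $\tau_i\le\tau$ on the entries of $a_i$ and at most $\tau\sqrt d$ on the entries of $b$ and $c$. Then $H$ is intact with probability at least $1-9n^{-7}$.*

*Proof.* Put $L=4\sqrt{\ln n}$ and $\gamma=\tau L\sqrt d\le1/(25K^4)$. We use three standard tail bounds (see [5]):

- A centered Gaussian variable exceeds $L$ standard deviations in absolute value with probability at most $2e^{-L^2/2}=2n^{-8}$.
- A standard Gaussian vector in $\mathbb R^d$ has norm above $\sqrt d+L$ with probability at most $n^{-8}$.
- A standard Gaussian $d\times d$ matrix has norm above $2\sqrt d+L$ with probability at most $n^{-8}$.

The last two thresholds are at most $2L\sqrt d$.

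The vertex and the multipliers of $H$ each solve a system $Mx=f$ with $\|M^{-1}\|\le K$ and $\|f\|\le K\sqrt d$. The perturbed system is

$$(M+D_1GD_2)\tilde x=f+e.$$

Here $G$ is a standard Gaussian matrix, one of $D_1,D_2$ is the identity, and the other is $\operatorname{diag}(\tau_i)_{i\in H}$. Let $a$ be a random vector independent of $(G,e)$. We claim that, except with probability $6n^{-8}$, the perturbed matrix is nonsingular and

$$|a^T(\tilde x-x)|\le10K^3\gamma\|a\|. \tag{10}$$

Choose a unit vector $\omega$ such that $D_2x$ is a multiple of $\omega$, and put

$$G'=G(I-\omega\omega^T),\qquad M'=M+D_1G'D_2.$$

Then $M'x=f$ and $\|G'\|\le\|G\|$. Moreover $G\omega$ is a standard Gaussian vector independent of $G'$.

Except with probability $2n^{-8}$, we have $\|G\|\le2L\sqrt d$ and $\|e\|\le2\gamma\sqrt d$. In that event both $M'$ and $M+D_1GD_2$ are within $2\gamma$ of $M$. By Lemma 2 their inverses have norm at most $2K$, and so $\|\tilde x\|\le4K^2\sqrt d$. Subtracting $M'x=f$ from the perturbed system gives

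$$\tilde x-x=M'^{-1}e-(\omega^TD_2\tilde x)\,M'^{-1}D_1G\omega.$$

Condition on $a$ and on any $G'$ of norm at most $2L\sqrt d$. Then $a^TM'^{-1}e$ and $a^TM'^{-1}D_1G\omega$ are centered Gaussian variables, with standard deviations at most $2K\|a\|\tau\sqrt d$ and $2K\|a\|\|D_1\|$. Except with probability $4n^{-8}$, both are within $L$ standard deviations of zero. Since $\|D_1\|\|D_2\|\le\tau$, the left side of (10) is then at most $(2K+8K^3)\gamma\|a\|$. This proves the claim.

Taking $a$ to be a coordinate vector shows that a given multiplier changes by at most $10K^3\gamma<1$.

Now let $x$ be the vertex and let $i\notin H$. The slack of $i$ changes by

$$\big[(\tilde b_i-b_i)-(\tilde a_i-a_i)^Tx\big]-\tilde a_i^T(\tilde x-x).$$

As $\|x\|\le K^2\sqrt d$, the bracket is at most $2K^2\gamma$ in absolute value, except with probability $2n^{-8}$. The vector $\tilde a_i$ is independent of the rows in $H$, and its norm is at most $2K$ except with probability $n^{-8}$. By (10), the slack changes by at most $22K^4\gamma<1$, except with probability $9n^{-8}$. A union bound over the $n$ indices completes the proof. ∎

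## 3 Criss-Cross Methods

### 3.1 The Least-Index Criss-Cross Method

We state the method of Terlaky [14] and Wang [15] in the notation of Section 2.1. Its history and variants are surveyed in [9].

**Algorithm 1 (The Least-Index Criss-Cross Method)** At the current basis $H$:

1. Let $p$ be the least index with negative value. If there is none, **stop**: $H$ is optimal.
2. If $p\notin H$, let $q$ be the least $j\in H$ with $T_{pj}>0$ (*type I*). If $p\in H$, let $q$ be the least $i\notin H$ with $T_{ip}<0$ (*type II*).
3. If $q$ does not exist, **stop**: the program is primal or dual inconsistent. Otherwise replace $H$ by $H\triangle\{p,q\}$ and repeat.

**Theorem 3 ([14, 15]; see also [8])** *Algorithm 1 terminates on every program, from every starting basis.*

We call $p$ the *driver* of $H$. We write $H\to H^*$ if the method, started at $H$, visits $H^*$. The method has no memory, so this relation is transitive. Multiplying variables, inequalities or the objective by positive numbers does not affect the pivots.

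### 3.2 Checkpoints

**Definition 3 (Checkpoints)** *A basis is a $\lambda$-checkpoint if the values of the indices $1,\dots,\lambda$ are strictly positive. Two sets of indices agree above $\lambda$ if their symmetric difference is contained in $[\lambda]$.*

The next lemma rests on the recursive structure and the orthogonality argument used in the finiteness proofs [8, 9]. Its hypotheses involve only values, and never the coefficients $T_{ij}$.

**Lemma 4 (Checkpoint Lemma)** *Let $H^*$ be a $\lambda$-checkpoint and let $H$ be a basis. Then $H\to H^*$ in each of the following cases:*

*(a) $H$ and $H^*$ agree above $\lambda$;*

*(b) $H$ has a driver $p>\lambda$, and $H\triangle\{p\}$ and $H^*$ agree above $\lambda$.*

*Proof.* Let $s,y$ and $s^*,y^*$ be the slacks and multipliers of $H$ and $H^*$. Both $s^*$ and $y^*$ are nonnegative on $[\lambda]$.

Suppose first that we are in case (b), or in case (a) with a driver $p\le\lambda$. We show that $q$ exists and that $q\le\lambda$.

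- If $p\notin H$, then $s_p^*\ge0>\operatorname{val}_p(H)$, and $s_j^*=0$ for all $j\in H$ above $\lambda$. By (7), some $j\in H\cap[\lambda]$ has $T_{pj}>0$.
- If $p\in H$, then $y_p^*\ge0>\operatorname{val}_p(H)$, and $y_i^*=0$ for all $i\notin H$ above $\lambda$. By (7), some $i\in[\lambda]\setminus H$ has $T_{ip}<0$.

So a pivot is made, and the new basis agrees with $H^*$ above $\lambda$.

Suppose next that we are in case (a) and that $H$ has no negative value in $[\lambda]$. We show that $H=H^*$. Since $\sum_i(y_i-y_i^*)a_i=0$, we have $(y-y^*)^T(s-s^*)=0$, and hence

$$\sum_i(y_is_i^*+y_i^*s_i)=0.$$

The terms with $i>\lambda$ vanish and the other products are nonnegative, so all of them vanish. For $i\in H^*\cap[\lambda]$ we have $y_i^*>0$ and thus $s_i=0$. The remaining indices of $H^*$ lie in $H$. The two bases therefore have the same vertex. An index $i\in H\setminus H^*$ would lie in $[\lambda]$ and satisfy $0=s_i=s_i^*>0$. Hence $H=H^*$.

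It follows that the method cannot stop before it visits $H^*$, and Theorem 3 finishes the proof. ∎

## 4 The Constructions

All our programs have two kinds of checkpoints. At a *rest basis* $R$, the driver belongs to some part of the program that is still unsolved. The method then moves to a *pinned basis* $Q$, where earlier parts have been returned to their initial state. It next reaches a new rest basis and has to solve those parts again. We first show this mechanism on a familiar random program, then prove Theorem 2, and finally prove the Main Theorem.

### 4.1 A Base Case: Random Knapsacks

Fix $0<\mu\le1$, and let all $c_j$ and $w_j$ be independent and uniform on $(0,1)$. Consider

$$\max\sum_{j=1}^dc_jx_j\quad\text{subject to}\quad\sum_{j=1}^dw_jx_j\le\mu d,\quad x_1\ge0,\ x_1\le1,\ \dots,\ x_d\ge0,\ x_d\le1. \tag{11}$$

**Proposition 1** *With the inequalities of (11) in the order shown, the method started at the origin takes at least $e^{(2-o(1))\sqrt{\mu d}}$ pivots in expectation.*

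*Proof.* Let $h=\lfloor\mu d\rfloor$. The first $h$ items weigh less than $\mu d$ in total, and the ratios $\rho_j=c_j/w_j$ are almost surely distinct. For $U\subseteq[h]$, let $R(U)$ consist of the upper bounds of the items in $U$ and the lower bounds of the other items. This basis is a 1-checkpoint. If $U\ne[h]$, its driver is the lower bound of the least item $\ell\notin U$.

Put $U'=U\setminus\{j<\ell:\rho_j<\rho_\ell\}$. Obtain $Q(U)$ from $R(U')$ by exchanging the lower bound of $\ell$ for the capacity inequality. At $Q(U)$ the capacity has multiplier $\rho_\ell$. For each $j<\ell$, the tight bound has multiplier $w_j|\rho_j-\rho_\ell|$ and the other bound has slack 1. Also $x_\ell>1$. Thus $Q(U)$ is a $(2\ell-1)$-checkpoint whose driver is the upper bound of $\ell$. Two applications of Lemma 4(b) give

$$R(U)\to Q(U)\to R(U'\cup\{\ell\}).$$

Follow these steps from $U=\emptyset$ to $U=[h]$, and let $N_j$ count the insertions of item $j$. The item is removed exactly when a later item of larger ratio is inserted, so

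$$N_j=1+\sum_{j<\ell\le h,\ \rho_\ell>\rho_j}N_\ell.$$

Hence $\sum_jN_j$ is the number of nonempty increasing subsequences of $\rho_1,\dots,\rho_h$. Its expectation is $\sum_{i\ge1}\binom hi/i!$, and the term $i=\lfloor\sqrt h\rfloor$ is $e^{(2-o(1))\sqrt h}$. ∎

The process in this proof is essentially the randomized counter of Friedmann, Hansen and Zwick [6].

**Example 1** If $h=3$ and $\rho_1<\rho_2<\rho_3$, the sets $U$ count in binary:

$$\emptyset,\ \{1\},\ \{2\},\ \{1,2\},\ \{3\},\ \{1,3\},\ \{2,3\},\ \{1,2,3\}.$$

### 4.2 Counting in Base $k$

Let $N=dk$ and $f_t(z)=t(z-t+1)$, so that

$$f_{t+1}(z)-f_t(z)=z-2t. \tag{12}$$

In the variables $x_0,\dots,x_{d-1}$, maximize $Nx_0-\sum_{i\ge1}x_i$ subject to

$$(0,t):\ \ x_0\le k-t,\qquad\qquad(i,t):\ \ x_i\ge f_t(x_0+2ki), \tag{13}$$

for $t\in[k]$ and $1\le i<d$. Order the inequalities lexicographically, and append $n-N$ copies of the trivial inequality $0\le1$. The chain of parallel inequalities $(0,t)$ is taken from [7, Lemma 2].

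For $\mathbf t=(t_0,\dots,t_{d-1})\in[k]^d$, let $R(\mathbf t)=\{(i,t_i):0\le i<d\}$. If $i$ is the first position with $t_i<k$, the *successor* of $\mathbf t$ is

$$\mathbf t^+=(1,\dots,1,t_i+1,t_{i+1},\dots,t_{d-1}).$$

**Lemma 5** *$R(\mathbf t)\to R(\mathbf t^+)$ for every $\mathbf t\ne(k,\dots,k)$.*

*Proof.* At $R(\mathbf t)$ we have $x_0\ge0$. By (12) and (13), the slack of $(j,t)$ has the sign of $t_j-t$. The multiplier of $(j,t_j)$ is 1 for $j\ge1$, and that of $(0,t_0)$ is $N-\sum_{j\ge1}t_j\ge k$. So the driver is $p=(i,t_i+1)$, and all earlier values are positive.

If $i=0$, apply Lemma 4(b) with $\lambda=t_0$. If $i\ge1$, define

$$Q(\mathbf t)=\{(j,1):1\le j<i\}\cup\{(i,t_i),(i,t_i+1)\}\cup\{(j,t_j):j>i\}.$$

At this basis $x_0+2ki=2t_i$. Therefore $x_0+2kj\le-2$ for $0\le j<i$. By (12) and (13), every inequality outside $Q(\mathbf t)$ that precedes $(i,t_i)$ has positive slack. The multiplier of $(i,t_i+1)$ is

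$$y'=N-(i-1)-\sum_{j\ge i}t_j\in[k,N].$$

The multiplier of $(i,t_i)$ is $1-y'<0$, and all other multipliers on $Q(\mathbf t)$ equal 1.

Thus $Q(\mathbf t)$ is an $ik$-checkpoint with driver $(i,t_i)$. Lemma 4(b) with $\lambda=ik$ gives $R(\mathbf t)\to Q(\mathbf t)$. With $\lambda=1$ it gives $Q(\mathbf t)\to R(\mathbf t^+)$. ∎

*Proof of Theorem 2.* Starting at $R(1,\dots,1)$, the method visits all $k^d$ rest bases and at least one pinned basis. The proof of Lemma 5 uses only the signs of certain values, each of which is a nonzero integer. We show that the perturbation preserves these bases and these signs.

Substitute $x_0=2Nx_0'$ and $x_i=2Nkx_i'$ for $i\ge1$. Divide $(0,t)$ by $2N$, the other inequalities of (13) by $2Nk$, and the objective by $2N^2$. The left sides become $x_0'$ and $(t/k)x_0'-x_i'$, the right sides lie in $[-1,1]$, and the objective becomes $x_0'-\frac1d\sum_{i\ge1}x_i'$. In absolute value, the slacks that we used are now at least $1/(2dk^2)$, and the multipliers are at least $1/d$.

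At each rest or pinned basis, the formulas above give $\|x'\|_\infty\le1$ and $\|y\|_1\le2k+1$. Also

$$\|A_H^{-1}\|_\infty=\|A_H^{-T}\|_1\le3k.$$

Indeed, suppose $\|A_Hz\|_\infty\le1$. At a rest basis $|z_0|\le1$. At a pinned basis, subtracting the rows $(i,t_i)$ and $(i,t_i+1)$ gives $|z_0|\le2k$. In both cases $|z_j|\le|z_0|+1$ for $j\ge1$.

Change every entry by at most $\eta/d$, where $\eta=1/(60dk^3)$. By Lemma 2, each of these bases remains a basis. Its multipliers change by at most $18k^2\eta<1/d$, and its vertex moves by at most $12k\eta\le1$ in the maximum norm. Each slack therefore changes by at most

$$3\eta+24k\eta\le26k\eta<\frac1{2dk^2}.$$

All the signs are preserved. Halving all the data normalizes the program and gives the tolerance $1/(120d^2k^3)$.

For (6), take $k=\lfloor n/d\rfloor$. The tolerance is then at least $1/(60n^3)\ge n\sigma$. There are at most $n^2$ entries, so the noise exceeds the tolerance with probability at most $2n^2e^{-n^2/2}<1/2$. ∎

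### 4.3 Alternating Primal and Dual Stages

In the programs above, the parts are distinguished by thresholds along a single line. Some of the gaps between thresholds must shrink as $d$ grows, and so does our tolerance for noise. We now use identical *stages*, placed alternately in the primal and in the dual program. Pinning a stage resets the preceding one, with margins that do not depend on $d$.

Let $m=2\lfloor d/7\rfloor$. We define a program of the form (8), writing $F[z]$ for the form that has the same index as the coordinate $z$ of $\xi$.

Stage $g\in[m]$ has three *core* coordinates $u_g,v_g,w_g$ and two *switches* $\ell\in\{2g-1,2g\}$. Switch $\ell$ has two coordinates $\alpha_\ell,\beta_\ell$. Put

$$\theta_{2g-1}=6,\qquad\theta_{2g}=5,\qquad\bar\alpha_g=\alpha_{2g-1}+\alpha_{2g},\qquad v_0=v_{m+1}=u_{m+1}=0.$$

The forms of stage $g$ are

$$\begin{aligned}
F[u_g]&=3-\bar\alpha_g+14v_{g-1},\\
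F[v_g]&=69-7\bar\alpha_g-14u_{g+1}+54v_{g-1}-54v_{g+1}+w_g,\\
F[w_g]&=1-v_g,\\
F[\alpha_\ell]&=-\theta_\ell+u_g+7v_g+\beta_\ell,\\
F[\beta_\ell]&=1-\alpha_\ell.
\end{aligned}\tag{14}$$

Their linear part is skew-symmetric.

For odd $g$, put $u_g$, $v_g$ and the two $\beta_\ell$ in $X$, and put $w_g$ and the two $\alpha_\ell$ in $Y$. For even $g$, do the opposite. Each form then involves only coordinates of the other class. Since $m$ is even, each class has $7m/2\le d$ members, and $\beta_{2m}\in Y$.

Add dummy core coordinates, which appear in no form and have $F\equiv1$, until $|X|=d$ and $|Y|=n-d$. None is needed if $7$ divides $d$ and $n=2d$. Order the indices as follows:

$$\text{the core (in any order)},\quad\alpha_1,\ \beta_1,\ \alpha_2,\ \beta_2,\ \dots,\ \alpha_{2m},\ \beta_{2m}.$$

**Definition 4 (Rest and Pinned Bases)** *For $U\subseteq[2m]$, let $J(U)=\{\alpha_j,\beta_j:j\in U\}$ and*

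$$R(U)=X\triangle J(U).$$

*If $U\ne[2m]$, let $\ell$ be the least switch missing from $U$, let $g$ be its stage, and put $U'=U\setminus\{2g-3,2g-2\}$. Define*

$$Q(U)=X\triangle\big(J(U')\cup\{\alpha_\ell,u_g,v_{g-1},w_{g-1}\}\big),$$

*where $v_{g-1}$ and $w_{g-1}$ are omitted if $g=1$.*

**Lemma 6** *All the sets $R(U)$ and $Q(U)$ are bases, and their matrices satisfy $\|A_H^{-1}\|\le K$ for an absolute constant $K$. With $\ell$ as in Definition 4:*

*(a) At $R(U)$, every index before $\alpha_\ell$ has value at least $1$, and $\alpha_\ell$ has value at most $-1$. At $R([2m])$, every value is at least $1$.*

*(b) At $Q(U)$, every index before $\beta_\ell$ has value at least $1$, and $\beta_\ell$ has value at most $-1$.*

*Proof.* We use Lemma 1. Dummy indices always have value 1.

(a) The matrix $S_{JJ}$ is a direct sum of blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The solution has $\alpha_j=1$ and $\beta_j=\theta_j$ for $j\in U$. Hence $\bar\alpha_h\le2$ in every stage $h$, and

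$$F[u_h]\ge1,\qquad F[v_h]\ge55,\qquad F[w_h]=1,\qquad F[\alpha_\ell]=-\theta_\ell.$$

Every switch before $\ell$ lies in $U$, so (a) follows.

(b) We solve the equations in the order below, omitting the rows for stage $g-1$ if $g=1$. Each equation determines one new unknown, whose coefficient is $\pm1$.

| Equation | Consequence |
|---|---|
| $F[w_{g-1}]=0$ | $v_{g-1}=1$ |
| $F[\alpha_\ell]=0$ | $u_g=\theta_\ell$ |
| $F[v_{g-1}]=0$ | $w_{g-1}=14\theta_\ell-69\ge1$ |
| $F[\beta_j]=0$ for $j\in U'$ | $\alpha_j=1$ |
| $F[\alpha_j]=0$ for $j\in U'$ | $\beta_j=\theta_j-\theta_\ell$ in stage $g$, and $\beta_j=\theta_j$ elsewhere |
| $F[u_g]=0$ | $\bar\alpha_g=17$ if $g>1$ and $\bar\alpha_g=3$ if $g=1$, so $\alpha_\ell\ge2$ |

If a switch $j<\ell$ lies in stage $g$, then $\beta_j=6-5=1$. So every index of $J$ before $\beta_\ell$ has value at least 1. For the indices outside $J$, we use $\bar\alpha_h\le2$ for $h\ne g$:

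| Index | Value |
|---|---|
| $u_h$, $h\ne g$ | $3-\bar\alpha_h\ge1$ |
| $v_g$ | $69-119+54=4$ if $g>1$, and $69-21=48$ if $g=1$ |
| $v_h$, $h\notin\{g-1,g\}$ | at least $69-14-54=1$ |
| $w_h$, $h\ne g-1$ | $1$ |
| $\alpha_j$ in stage $g-1$ | $7-\theta_j\ge1$ |
| $\beta_j$ in stage $g-1$ | $1$ |
| $\beta_\ell$ | $1-\alpha_\ell\le-1$ |

This proves (b).

In both cases $S_{JJ}$ is a direct sum of blocks of order at most 6, with bounded entries and determinant $\pm1$. The absolute row and column sums of $S$ are at most 137. By (9), the absolute row and column sums of $A_H^{-1}$ are bounded by an absolute constant, and therefore so is its norm. ∎

**Lemma 7** *Consider any perturbation of the program. Each of the following relations holds provided that the two bases in it are intact, with $\ell$ and $U'$ as in Definition 4:*

*(i) $R(U)\to Q(U)$;*

*(ii) $Q(U)\to R(U'\cup\{\ell\})$;*

*(iii) $R(U\setminus\{j\})\to R(U)$ for $j<\ell$.*

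*Proof.* Intact bases keep the signs found in Lemma 6.

(i) The driver of $R(U)$ is $\alpha_\ell$. The sets $R(U)\triangle\{\alpha_\ell\}$ and $Q(U)$ differ only in the core and in stage $g-1$. Apply Lemma 4(b), with $\lambda$ the index just before $\alpha_\ell$.

(ii) The driver of $Q(U)$ is $\beta_\ell$. The sets $Q(U)\triangle\{\beta_\ell\}$ and $R(U'\cup\{\ell\})$ differ only in the core. Apply Lemma 4(b), with $\lambda$ the last core index.

(iii) Apply Lemma 4(a), with $\lambda$ the index of $\beta_j$. ∎

There are exponentially many checkpoints, so Lemma 3 does not make all of them intact at once. The next theorem shows that a short list of intact bases already forces a visit to a given target.

**Theorem 4** *There are $2^{m-1}$ distinct pinned bases, called targets, with the following property. To each target belongs a list of at most $3m$ rest and pinned bases, including the target itself. If a perturbation leaves every basis on the list intact, then the method visits the target from every starting basis that omits index $n$.*

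*Proof.* Fix $\delta\in\{0,1\}^{m-1}$. Put $\ell_m=2m$, and $\ell_g=2g-\delta_g$ for $g<m$. Define

$$Z_g=\{2h:g\le h<m,\ \delta_h=1\},\qquad U_g=[2m]\setminus(\{\ell_g\}\cup Z_g),$$

and, for $g<m$,

$$V_g=[2m]\setminus(\{2g-1,2g\}\cup Z_{g+1}).$$

The least switch missing from $U_g$ is $\ell_g$. For $g<m$ we have

$$V_g=U_{g+1}'\cup\{\ell_{g+1}\},\qquad V_g=\begin{cases}U_g&\text{if }\delta_g=1,\\ U_g\setminus\{2g-1\}&\text{if }\delta_g=0.\end{cases}$$

The list for $\delta$ consists of the bases in the chain

$$Q(U_m)\to R(V_{m-1})\to R(U_{m-1})\to Q(U_{m-1})\to\cdots\to R(V_1)\to R(U_1)\to Q(U_1),$$

and its target is $Q(U_1)$. If these bases are intact, every arrow is either an equality or an instance of Lemma 7.

The first basis $Q(U_m)$ is then an $(n-1)$-checkpoint by Lemma 6(b). It omits index $n$, because that index is $\beta_{2m}\in Y$. By Lemma 4(a), it is reached from every basis that omits $n$.

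Finally, $Q(U_1)$ determines $U_1$ through its $\beta$ indices, and $U_1$ determines $\delta$. Indeed, $\delta_1=1$ exactly when $1\notin U_1$, and for $1<h<m$ we have $\delta_h=1$ exactly when $2h\notin U_1$. So the targets are distinct. ∎

**Corollary 1 (Main Theorem)** *Theorem 1 holds for the program (14), after normalization.*

*Proof.* Enlarge the constant $K$ of Lemma 6 so that it also bounds all $\|(a_i,b_i)\|$ and $|c_j|$. Divide the inequalities by $K$ and the objective by $K\sqrt d$. The resulting program is normalized.

In the original scale, a $\sigma$-perturbation has standard deviation $\tau=K\sigma$ on the inequalities and $\tau\sqrt d$ on the objective. Set $\kappa=1/(100K^5)$. By Lemma 3, each rest or pinned basis fails to be intact with probability at most $9n^{-7}$.

Call a target *lost* if its list contains a basis that is not intact. Each target is lost with probability at most $27mn^{-7}$. By Markov's inequality, more than half of the targets are lost with probability at most $54mn^{-7}$. Since $n\ge7m$ and $n\ge14$,

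$$(54m+9)n^{-7}\le9n^{-6}\le n^{-5}.$$

So with probability at least $1-n^{-5}$, at most half of the targets are lost and $R([2m])$ is intact.

In this event $R([2m])$ is optimal, and the method ends there by Lemma 4(a) with $\lambda=n$. By Theorem 4, from every start that omits index $n$ it first visits at least $2^{m-2}$ targets. It pivots at each of them, and $m-2\ge2d/7-4$. The statement about $C(d,n,\sigma)$ follows by starting at the basis $X$ and using (2). ∎

Two further consequences of the construction are worth recording.

**Remark 1** The data of (14) are integers of absolute value at most 69, and the constraint matrix has at most seven nonzeros in each row and column. Suppose that only the nonzero entries of the data are perturbed, each by at most a sufficiently small absolute constant. Lemma 2 in the maximum norm, applied to $A_H$ and $A_H^T$, shows that all rest and pinned bases are intact. The exponential bound thus holds under every such perturbation of *constant* size.

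**Remark 2** Larger noise can be handled for programs with unperturbed sign constraints $x\ge0$, started at the origin. Let $d'\le d$ be a positive multiple of 7 with $\sigma\le\kappa/\sqrt{d'\ln(2d')}$. Take the program with $d'$ variables and $2d'$ inequalities, and add $d-d'$ variables whose sign constraints come last. The method begins by repeating its run on the smaller program. Choosing $d'$ maximal gives

$$2^{\Omega(\min\{d,\ \sigma^{-2}/\ln(1/\sigma)\})}$$

expected pivots, for all large $d$ and all $\sigma$ below an absolute constant.

## 5 Conclusion

Smoothed analysis separates the least-index criss-cross method from the shadow vertex simplex method. For suitably ordered programs, the criss-cross method remains exponential under Gaussian noise of size $\kappa/\sqrt{d\ln n}$. The $\Omega(n^d)$ bound of Fukuda and Kaluzny persists under arbitrary perturbations whose size is a fixed inverse power of $n$, independent of $d$.

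Our constructions choose the ordering of the inequalities, and the Main Theorem stops short of noise that dominates the data. We do not know whether a random ordering gives polynomial smoothed complexity. Nor do we know how many pivots the method takes on dense programs whose entries are independent centered Gaussians.
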